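\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\epsilon{\varepsilon}
\def\phi{\varphi}
\def\bigoh{\mathcal{O}}
\def\softoh{\widetilde{\mathcal{O}}}
\def\T{\top}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{Minimal-norm solutions to underdetermined systems\\
in input-sparsity time and nearly optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fast randomized solvers for an underdetermined system $A_{m\times n}\,p=b$
keep a preconditioner of about $m^2$ numbers in memory.
We show that about $m$ bits suffice.
For a full-rank, read-only matrix with polynomially bounded integer entries,
our algorithm computes the minimal-norm solution to inverse-polynomial
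relative precision using $\softoh(m)$ bits of workspace and
$\softoh(\nnz(A)+n+m^4)$ bit operations, whatever the condition number.
The term $m^4$ becomes $m^3$ if the condition number is polynomially bounded.
Earlier bounds for such a workspace multiply $\nnz(A)$ by a power of $m$.
We also prove that the workspace is optimal up to logarithmic factors:
an algorithm with $w\le m/4$ words of memory must read
$\Omega(mn^2/w)$ entries of $A$.
In exact arithmetic, any exponent above that of matrix multiplication
is attainable in the additive term with memory subquadratic in $m$.
\end{abstract}

\section{Introduction}

Let $A_{m\times n}$ have full rank, with $m<n$, and let $p_{n\times1}$ be the
solution of $A\,p=b$ with least Euclidean norm.
Given $0<\epsilon<1$, we seek a vector $x_{n\times1}$ with
\begin{equation}\label{goal}
\|x-p\|\le\epsilon\,\|p\|.
\end{equation}
Building on~\cite{rokhlin-tygert}, Tygert~\cite[Section~5]{tygert} proved that
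an algorithm based on an $l\times m$ sketch of $A$ achieves~(\ref{goal}) with
probability at least $1-2/\beta$ when $l$ is of order $\beta m^2$.
The cost covered by that theorem is
$\bigoh(mn\log(\sqrt n/\epsilon)+\beta m^4)$ exact arithmetic operations,
and the sketch occupies about $\beta m^3$ numbers.

Smaller and sparser sketches have since been analyzed; see, for example,
\cite{tropp-srht,lsrn,clarkson-woodruff,cddr} and the recent optimal
embeddings in~\cite{heidary,yang}.
Writing $N=\nnz(A)+n$ and $L=\lceil\log_2(1/\epsilon)\rceil$,
the cost now stands at
\begin{equation}\label{known}
C_{\rm sketch}=\softoh\bigl((N+m^2)\,L+m^\omega\bigr),
\end{equation}
where $\omega$ is an exponent for matrix multiplication and $\softoh$ hides
logarithms. For the companion overdetermined problem,
Ghadiri, Peng, and Vempala~\cite{gpv} bound the number of bit operations by
$\softoh(((N+m^2)L^2+m^\omega)\log\kappa)$,
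where $\kappa$ is the condition number.
These solvers store a dense sketch or its factorization,
and so need memory of order $m^2$ at least.

The known bounds for memory of order $m$ are much weaker.
Conjugate gradients on the normal equations take $\bigoh(mN)$ exact arithmetic
operations. For square systems, Kelner~\cite{kelner} obtains
$\softoh(mN\log(\kappa/\epsilon))$ bit operations.
Liu, Nguyen, and Yang~\cite{lny} work in linear space with no assumption on
$\kappa$; they use $\softoh(m^2NL)$ bit operations for square systems and
$\softoh(m^3NL)$ for regression.

The present paper obtains the leading term $NL$ of~(\ref{known}) and nearly
linear memory together. Suppose that no column of $A$ has more than $s\le m$
nonzero entries. Theorem~\ref{main} achieves~(\ref{goal}) with the following
resources, where $k$ is any integer from 1 to $m$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
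\begin{tabular}{l|l|l}
input & operations & workspace\\\hline
integer, arbitrary $\kappa$ &
$\softoh((N+m^3s)L)$ on bits & $\softoh(mL)$ bits\\
integer, polynomial $\kappa$ &
$\softoh((N+m^2s)L)$ on bits & $\softoh(mL)$ bits\\
real, exact arithmetic &
$\softoh((N+\min\{m^2s,\,m^3k^{\omega-3}\})L)$ & $\softoh(mk)$ numbers
\end{tabular}
\end{center}
Theorem~\ref{lower} shows that the workspace cannot be reduced much further.
For dense, well-conditioned matrices with $n\ge m^2$ and a suitable
inverse-polynomial $\epsilon$, the time is $\softoh(mn)$ with $\softoh(m)$ bits,
but $\Omega(n^2)$ with $m/4$ words.

Our gain over~(\ref{known}) is in memory; we do not lower the time available
with unlimited memory, and our additive term is larger than $m^\omega$.
Our gain over~\cite{lny} is in time; their error bound is entrywise,
whereas~(\ref{goal}) is normwise.

The preconditioner is a list of pointers to rescaled columns of $A$, chosen by
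a variant of the repeated halving of Cohen et al.~\cite{clmmps}.
Using an iterative solver on such samples is also known~\cite{agarwal},
and the last row of the table needs little more than these ideas
and block conjugate gradients~\cite{oleary}.
The main difficulty is in the first row. There $\kappa$ can be exponential in
$m$, and a single vector $y_{m\times1}$ with $A^\T y\approx p$ can require
about $m^2$ bits. We therefore hold all such vectors only modulo~1, after scaling.
These residues can be computed in small space, they determine the sampling
probabilities, and they suffice for iterative refinement.
We credit other borrowed ideas where they are used.

Section~\ref{notation} fixes the notation and the model of computation.
Section~\ref{prelims} develops the tools.
Section~\ref{algorithm} gives the algorithm,
Section~\ref{proofs} proves its accuracy,
and Section~\ref{costs} counts its operations and memory.
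Section~\ref{optimality} proves the lower bound,
and Section~\ref{conclusions} lists some open questions.

\section{Notation}\label{notation}

This section collects our conventions.

All matrices are real; separating real and imaginary parts turns a complex
system into a real one of twice the dimensions, and preserves norms.
We assume $b\ne0$. The columns of $A$ are $a_1,\dots,a_n$, and
\[
G=AA^\T,\qquad G_T=\sum_{i\in T}a_ia_i^\T,\qquad p=A^\T G^{-1}b.
\]
The symbols $N$, $L$, and $s$ are as in the introduction, and $\nnz$ counts
nonzero entries. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$M^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order.
We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in
$\bigoh(k^\omega)$ operations and $\bigoh(k^2)$ storage; every number in this
range strictly above the exponent of matrix multiplication qualifies.

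The input lies in read-only random-access memory, each column being a list of
its nonzero entries. The output is write-only: each entry of $x$ is emitted
once, as a whole, together with its index. All other memory is
\emph{workspace}. We consider three settings.
\begin{itemize}
\item[(Z)] The entries of $A$ and $b$ are integers of magnitude at most
a given $U$. We count bit operations and bits.
\item[(W)] As in (Z), and the condition number of $A$ is also at most $U$.
\item[(R)] The entries are real. Arithmetic, comparisons, and uniform draws
from $[0,1]$ are exact and have unit cost. We count stored numbers.
\end{itemize}

The permitted probability of failure is $1/\beta$, with $\beta\ge2$.
We put $\nu=2n\beta LU$ in (Z) and (W), $\nu=2n\beta$ in (R), and
$\Lambda=\lceil\log_2\nu\rceil$. The symbol $\softoh$ hides fixed powers of
$\Lambda$. An event holds \emph{with high probability} if, for any fixed $c$,
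adjusting constants makes it fail with probability at most $\nu^{-c}$.
An integer or dyadic rational is \emph{short} if it has $\softoh(1)$ bits,
and \emph{long} if it has $\softoh(m)$ bits.
A vector is short or long if its entries are.

For a positive semidefinite matrix $M_{m\times m}$ and a vector $a$, we define
\[
\tau_M(a)=\inf\{t\ge0: aa^\T\preceq tM\},\qquad
\sigma_M(a)=\min\{1,\tau_M(a)\}.
\]
Thus $\tau_M(a)=a^\T M^+a$ if $a$ lies in the range of $M$,
and $\tau_M(a)=\infty$ otherwise. Neither quantity increases when $M$ increases.

A \emph{list} is a sequence of $\bigoh(m\Lambda^2)$ vectors $c=2^ea_i$ with
$|e|=\bigoh(\Lambda^2)$, stored as the integer pairs $(i,e)$.
In (Z) these vectors are required to be integral, and in (W) to be even.
We set $\lambda=1$ in (W) and $\lambda=0$ otherwise.
The \emph{matrix of the list} is
\begin{equation}\label{listmatrix}
M=\lambda I+\sum_c cc^\T=C^\T C,
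\end{equation}
where the rows of $C$ are the vectors $c^\T$ and, if $\lambda=1$, the rows of
$I$. We never store $M$ or $C$. Applying $M$ to a vector takes $\softoh(ms)$
arithmetic operations, by reading the listed columns from the input.

\section{Preliminaries}\label{prelims}

In this section, we show how to work with the matrix of a list in small space.
We use three published facts.
\begin{itemize}
\item[(F1)] If independent positive semidefinite matrices of order at most $m$
have norms at most $R$, and their sum $X$ has mean $I$, then
$\|X-I\|\le\frac12$ except with probability at most $2m\,e^{-1/(12R)}$
\cite{tropp}.
\item[(F2)] The minimal polynomial of an $m\times m$ matrix modulo a prime
$\ell$ can be found, with probability at least $1-2m/\ell$, using $2m$
matrix-vector products, $\bigoh(m^2)$ further field operations, and
$\bigoh(m)$ stored residues~\cite{wiedemann,kaltofen-pan}.
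\item[(F3)] A fraction whose numerator and odd denominator are less than $2^H$
in magnitude can be recovered from its residue modulo $2^{2H+1}$ in
$\bigoh(H^2)$ bit operations and $\bigoh(H)$ bits, by the extended Euclidean
algorithm~\cite[Section~5.10]{vzgg}.
\end{itemize}

The first lemma is a high-probability form of the uniform sampling theorem
of~\cite{clmmps}.

\begin{lemma}\label{uniform}
Suppose that $T$ contains each of $1,\dots,n$ independently with probability
$\pi$.

Then, $\sum_{i=1}^n\sigma_{G_T}(a_i)=\bigoh(m\Lambda/\pi)$ with high
probability.
\end{lemma}

\begin{proof}
The definition of $\tau$ gives
$\tau_{M+aa^\T}(a)=\tau_M(a)/(1+\tau_M(a))\ge\sigma_M(a)/2$,
where the quotient is 1 if $\tau_M(a)=\infty$.
Hence $t_i=\tau_{G_{T\cup\{i\}}}(a_i)$ satisfies
$\sigma_{G_T}(a_i)\le\sigma_{G_{T\setminus\{i\}}}(a_i)\le2t_i$.
Now $t_i$ is independent of whether $i\in T$, and
$\sum_{i\in T}t_i=\operatorname{rank}G_T\le m$.
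So the sum in the lemma has mean at most $2m/\pi$.

The set $T$ can be coupled to contain $t$ independent sets, each with inclusion
probability $\pi/t$. For each of these, the corresponding sum is at most
$4mt/\pi$ with probability at least $\frac12$. By monotonicity, the sum for $T$
exceeds $4mt/\pi$ with probability at most $2^{-t}$.
Take $t=\bigoh(\Lambda)$.
\end{proof}

The next lemma applies $M^+$ in exact arithmetic, by block conjugate
gradients~\cite{oleary}.

\begin{lemma}\label{realsolver}
Suppose that we are in setting (R), that $M$ is the matrix of a list,
that $r$ is a vector, and that $1\le k\le m$.

Then, with probability one, $M^+r$ can be computed in
$\softoh(\min\{m^2s,\,m^3k^{\omega-3}\})$ operations,
storing $\bigoh(mk)$ numbers besides the list.
\end{lemma}

\begin{proof}
Draw $\Omega_{m\times k}$ with independent uniform entries, and let
$\mathcal K_j$ be the span of the columns of $M^h[\,r\ \ \Omega\,]$ for
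$1\le h\le j$. These spaces lie in the range of $M$, on which we use the inner
product $u^\T Mv$. Let the columns of $V_j$ be a basis for the orthogonal
complement of $\mathcal K_{j-1}$ in $\mathcal K_j$.
As $M$ is self-adjoint, $MV_j$ is orthogonal to $\mathcal K_{j-2}$.
We therefore get $V_{j+1}$ from $MV_j$ by subtracting its projections on $V_j$
and $V_{j-1}$ and discarding dependent columns.
Since $M^+$ is a polynomial in $M$ with no constant term,
$M^+r$ lies in $\bigcup_j\mathcal K_j$, and so
\[
M^+r=\sum_jV_j\,(V_j^\T MV_j)^{-1}\,V_j^\T r.
\]
We accumulate this sum while holding a bounded number of blocks.

We claim that $t=\lceil m/k\rceil$ blocks suffice.
Let $\mu_1,\mu_2,\dots$ be the multiplicities of the distinct nonzero
eigenvalues of $M$. The span $\mathcal W$ of the columns of all $M^h\Omega$,
$h\ge1$, has dimension at most $d=\sum_i\min\{\mu_i,k\}$.
For one particular $\Omega$, the powers $h\le t$ already reach dimension $d$.
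To see this, take $\min\{\mu_i,k\}$ independent eigenvectors for each eigenvalue
in turn, deal them cyclically into $k$ groups, and let the columns of $\Omega$
be the sums of the groups. A group has at most $t$ members, with distinct
eigenvalues, so the relevant Vandermonde matrices are invertible.
Some $d\times d$ minor of $[\,M\Omega\ \cdots\ M^t\Omega\,]$ is thus a nonzero
polynomial in $\Omega$, and the same conclusion holds almost surely.
Then $\mathcal W\subseteq\mathcal K_t$, and $\mathcal W$ contains every
eigenspace with $\mu_i\le k$. Fewer than $t$ nonzero eigenvalues remain.
If $\psi$ is the monic polynomial with those roots, then
$M\psi(M)r\in\mathcal W$. Hence $\mathcal K_t$ is invariant under $M$,
which proves the claim.

Copying $k$ rows of $C$ into the workspace at a time, we apply $M$ to a block
in $\softoh(m^2k^{\omega-2})$ operations. The rest of a step costs
$\bigoh(mk^{\omega-1})$, using~\cite{imh} on Gram matrices to invert and to
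select independent columns. The total is $\softoh(m^3k^{\omega-3})$.
Taking $k=1$ and using sparse products gives $\softoh(m^2s)$ instead.
\end{proof}

For an integral $M$, let $f$ be its minimal polynomial, divided by the variable
if $M$ is singular. Then $f$ has integer coefficients, and its roots are the
distinct nonzero eigenvalues of $M$. Thus $f(M)$ is an integer matrix, equal to
$f(0)\ne0$ times the orthogonal projector on the kernel of $M$.

The following lemma computes a solution modulo~1 without storing the solution.
As in~\cite{lny}, the numerators are generated in pieces.
The general case uses the explicit Chinese remainder
formula~\cite{montgomery-silverman}. The faster case is Dixon's
lifting~\cite{dixon} for a matrix congruent to the identity,
an idea that we attribute to Kelner~\cite{kelner}.

\begin{lemma}\label{bitsolver}
Suppose that we are in setting (Z) or (W), and that $M$ is the matrix of a list.
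Suppose further that $r$ and $g'$ are short integer vectors, with $r$ in the
range of $M$, and that $\zeta$ is a long dyadic rational. Put
\[
y=M^+r+f(M)\,g'.
\]

Then, $\|y\|\le2^{\softoh(m)}$, and with high probability we can compute
$r^\T M^+r$ exactly, and the entries of $\zeta y$ modulo 1 to any prescribed
$\softoh(1)$ binary places. This takes $\softoh(m)$ bits of workspace,
and $\softoh(m^3s)$ bit operations in (Z) or $\softoh(m^2s)$ in (W).
\end{lemma}

\begin{proof}
It suffices to find a long integer $D\ne0$ and then to generate,
one at a time, the terms of an identity
\begin{equation}\label{stream}
Dy=\sum_h\gamma_h\,d_h,
\end{equation}
with $\softoh(m)$ terms, long integer scalars $\gamma_h$,
and short integer vectors $d_h$. Indeed, as $d_h$ is integral,
\[
\zeta y\equiv\sum_h\bigl(\zeta\gamma_h/D\bmod1\bigr)\,d_h\pmod 1.
\]
Each scalar on the right is needed to only $\softoh(1)$ places,
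so the running sum is a short vector.
Also $r^\T M^+r=r^\T y=D^{-1}\sum_h\gamma_h(r^\T d_h)$, which needs one long
accumulator. With fast integer arithmetic, these sums cost $\softoh(m^2)$.

\emph{Setting (Z).}
Put $D=f(0)$ and write $f(t)=D-t\,\psi(t)$. As $f(M)$ vanishes on the range of
$M$, we have
\[
v:=Dy=\psi(M)\,r+D\,f(M)\,g'.
\]
The coefficients of $f$ are at most $(1+\|M\|)^m$ in magnitude,
so $D$ and $v$ are long integers, with bounds known in advance.

The powers of $M$ below the degree of its minimal polynomial are linearly
independent. This is witnessed by a nonzero minor, formed from their entries,
with $\softoh(m^2)$ bits. Call a prime \emph{good} if it divides neither this
minor nor $D$. Modulo a good prime $\ell$, the minimal polynomial of $M$ is the
reduction of the rational one, and its constant term vanishes exactly when $M$
is singular. So (F2) and Horner's rule give $D$ and $v$ modulo $\ell$ in
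$\softoh(m^2s)$ field operations.

Draw $\softoh(m)$ random primes from $[\nu^c,2\nu^c]$, for a large constant $c$,
enough that their product $P$ exceeds $4\max\{|D|,\|v\|_\infty\}$.
With high probability they are distinct and good, and all uses of (F2) succeed.
One sweep through the primes gives $D$ by Chinese remaindering.
A second sweep generates the vectors
$d_\ell\in\{0,\dots,\ell-1\}^m$ with $(P/\ell)\,d_\ell\equiv v\pmod\ell$.
For some integer vector $d_0$,
\[
v=\sum_\ell\frac P\ell\,d_\ell-P\,d_0,
\qquad\text{that is,}\qquad
\sum_\ell\frac{d_\ell}{\ell}=d_0+\frac vP.
\]
Since $\|v/P\|_\infty<\frac14$, we obtain the short vector $d_0$ by accumulating
the last sum to within $\frac18$ and rounding. This yields~(\ref{stream})
at a cost of $\softoh(m^3s)$.

\emph{Setting (W).}
Now $M\equiv I\pmod2$, so $\det M$ is odd and $y=M^{-1}r$.
By Cramer's rule, the least common denominator of $y$ and the corresponding
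numerators are long. For any positive integer $D$ with binary digits
$D_0,D_1,\dots$, set $w_0=0$ and
\[
d_h=(w_h+D_hr)\bmod2,\qquad w_{h+1}=(w_h+D_hr-Md_h)/2.
\]
By induction, $w_h$ is integral, $\|w_h\|\le\|r\|+\sqrt m\,\|M\|$, and
$(D\bmod2^h)\,r=M\sum_{i<h}2^id_i+2^hw_h$.
Thus the $d_h$ are the 2-adic digits of $Dy$, and each costs $\softoh(ms)$.

First take $D=1$. For a uniformly random $g\in\{0,1\}^m$, accumulate
$\softoh(m)$ digits of the scalar $g^\T y$ and recover it by (F3).
If a prime divides the least common denominator of $y$, then some numerator is
not divisible by it. So, with probability at least $\frac12$, that prime occurs
to its full power in the denominator of $g^\T y$.
The least common multiple of the denominators from $\bigoh(\Lambda)$ trials is
therefore the least common denominator of $y$, with high probability.
Now run the recurrence with this number as $D$.
If $\|Dy\|_\infty<2^H$, then $Dy=\sum_{h<H}2^hd_h-2^Hd_H$, which
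is~(\ref{stream}). The cost is $\softoh(m^2s)$.
\end{proof}

The last lemma estimates $\sigma_M$ by random projections,
following~\cite{spielman-srivastava}.
Reduction modulo~1 loses the values of large projections, but $\sigma_M$ is
capped at 1 in any case. A similar saturation underlies random Fourier
features~\cite{rahimi-recht}.

\begin{lemma}\label{gauge}
Suppose that $M$ is the matrix of a list.

Then, $\bigoh(\Lambda)$ uses of Lemma~\ref{realsolver} or~\ref{bitsolver}
produce $\bigoh(\Lambda)$ vectors of length $m$ that define a function
$\tilde\sigma$ with the following property. For each fixed vector $a$,
with high probability,
\begin{equation}\label{gaugebound}
\sigma_M(a)\le\tilde\sigma(a)\le 2^{16}\,\bigl(\sigma_M(a)+1/n\bigr).
\end{equation}
Evaluating $\tilde\sigma(a)$ takes $\bigoh(\Lambda\,(1+\nnz(a)))$ arithmetic
operations. In (Z) and (W), $a$ must be an integer vector obeying a prescribed
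short bound, and all numbers in the evaluation are short.
\end{lemma}

\begin{proof}
Consider (Z) and (W) first. Let $g$ and $g'$ consist of independent random
signs, let $\xi$ be uniform on $[0,1]$, and put $y=M^+C^\T g+f(M)g'$. Then
\[
z:=a^\T y=\langle(g,g'),\,h\rangle,\qquad h=(CM^+a,\ f(M)a).
\]
If $a$ lies in the range of $M$, then $\|h\|^2=\tau_M(a)$.
Otherwise $f(M)a$ is a nonzero integer vector, and $\|h\|\ge1$.
In both cases $\rho=\min\{1,\|h\|\}$ satisfies $\rho^2=\sigma_M(a)$.
Let $X$ be the distance from $\xi z$ to the nearest integer.
We claim that $t=\bigoh(\Lambda)$ independent copies of $X$ satisfy,
with high probability,
\begin{equation}\label{average}
2^{-12}\rho^2\le\frac1t\sum_{j=1}^tX_j^2\le8\rho^2.
\end{equation}

This is trivial if $h=0$. Otherwise, $\mathbb Ez^4\le3\|h\|^4$ and the
Paley--Zygmund inequality give $|z|\ge\rho/2$ with probability at least
$\frac3{16}$. The points of $[0,|z|]$ within $\rho/16$ of an integer have measure
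at most $(|z|+1)\rho/8$, which for such $z$ is at most $\frac38|z|$.
Hence $X\ge\rho/16$ with probability greater than $\frac19$.
With high probability this holds for at least $t/16$ of the copies,
which gives the lower bound.
For the upper bound, use $X\le\min\{\frac12,|z|\}$ and
$\mathbb E\exp(z^2/(4\|h\|^2))\le\sqrt2$. The mean of $t$ copies of $z^2$
exceeds $8\|h\|^2$ with probability at most $(\sqrt2\,e^{-2})^t$.

As $a$ is integral, $X$ depends only on $\xi y$ modulo 1.
We draw the first $\softoh(m)$ bits of $\xi$ and use Lemma~\ref{bitsolver} to
store this residue as a short vector, accurately enough that the resulting
value $\tilde X$ is within $1/n$ of $X$ for every admissible $a$. Define
\[
\tilde\sigma(a)=\min\Bigl\{1,\ \frac{2^{12}}t\sum_{j=1}^t
(\tilde X_j+1/n)^2\Bigr\}.
\]
Since $X^2\le(\tilde X+1/n)^2\le2X^2+8/n^2$,
(\ref{gaugebound}) follows from~(\ref{average}).

In (R), store $y'=g'-M^+Mg'$, where $g'$ has independent uniform entries.
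Almost surely, $a^\T y'\ne0$ exactly when $a$ is outside the range of $M$,
and then we return 1. Otherwise we return
$\min\{1,2^{12}t^{-1}\sum_jz_j^2\}$, where $z_j=a^\T(M^+C^\T g_j)$.
The bounds on $z$ above again give~(\ref{gaugebound}).
\end{proof}

\section{Description of the algorithm}\label{algorithm}

The algorithm builds a list whose matrix approximates $G$, and then uses that
matrix to refine an approximation to $p$. In the integer settings the residual
is rescaled and kept exactly, as in~\cite{wan}, while each correction is kept
only modulo a short integer.
Put $J=\lceil\log_2n\rceil$ and $K=8(L+8)$, and let $\gamma$ be a large constant.
In settings (Z) and (W) there are five steps.

\begin{enumerate}
\item Multiply $A$ and $b$ by $2^J$ in (Z), and by
$2^{J+1+\lceil\log_2U\rceil}$ in (W). This is done as entries are read,
and leaves $p$ unchanged. From now on, $A$, $b$, and $G$ are the scaled ones.

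\item Start with the empty list, whose matrix is $M_0=\lambda I$.
For $j=1,\dots,J$, construct $\tilde\sigma$ for $M_{j-1}$ by
Lemma~\ref{gauge}, and scan the following \emph{candidates}: the vectors of the
old list, each divided by 2; and the columns $a_i$ with $i\in T_j$, where $T_j$
contains each index independently with probability $\pi_j=2^{j-J}$.
Membership in $T_j$ is decided during the scan, and is not stored.
For a candidate $c$, let $\rho(c)$ be the least power of 4 that is at least
\[
\min\{1,\ \gamma\Lambda\,\tilde\sigma(c)+1/n\}.
\]
Independently, with probability $\rho(c)$, put $c/\sqrt{\rho(c)}$ in the new
list. Call its matrix $M_j$, and discard the old list.
At the end, set $M=M_J$.

\item Let $Q$ be the least power of 2 with $Q^2\ge m\sum_i\|a_i\|^2$,
and put $q=512\,Q$. Using Lemma~\ref{bitsolver}, find the greatest power of 2,
say $\delta_0$, with
\begin{equation}\label{scale}
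(\delta_0Q)^2\le\tfrac12\,b^\T M^{-1}b.
\end{equation}
Put $\delta_h=\delta_0\,2^{-\lfloor h/8\rfloor}$ and $r_0=b/\delta_0$.

\item For $h=0,\dots,K-1$, hold $r_h$ in the form $\zeta_hb+w_h$,
where $\zeta_h$ is the fractional part of $1/\delta_h$ and $w_h$ is integral.
Use Lemma~\ref{bitsolver} to find $\zeta_hM^{-1}b/(2q)$ and $M^{-1}w_h/(2q)$
modulo 1, each to within $1/(4q)$ in every entry.
Add them, multiply by $q$, and round. The result, which is stored, is the
residue $\bar v_h$ modulo $q$ of an integer vector $v_h$ with
\begin{equation}\label{rounding}
\|v_h-\tfrac12M^{-1}r_h\|_\infty\le1.
\end{equation}
Let $u_h$ be the vector with entries in $(-q/2,q/2]$ that is congruent to
$A^\T\bar v_h$ modulo $q$. Accumulate $Au_h$ one column at a time,
without storing $u_h$, and set
\begin{equation}\label{update}
r_{h+1}=(\delta_h/\delta_{h+1})\,(r_h-Au_h).
\end{equation}

\item For $i=1,\dots,n$, recompute the $i$th entries of $u_0,\dots,u_{K-1}$
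from $a_i$ and the stored residues, and emit the $i$th entry of
\begin{equation}\label{output}
x=\sum_{h<K}\delta_h\,u_h
\end{equation}
as an integer times a power of 2.
\end{enumerate}

In setting (R), we perform Step~2, and then iterate
\begin{equation}\label{realiter}
y_0=0,\qquad
y_{h+1}=y_h+\tfrac12M^{-1}\Bigl(b-\sum_ia_i\,(a_i^\T y_h)\Bigr)
\end{equation}
using Lemma~\ref{realsolver}. We emit the entries of $x=A^\T y_K$.

In every setting, the algorithm stops and fails if a list outgrows its allotted
length $\bigoh(m\Lambda^2)$, or if the resources stated in Theorem~\ref{main}
would be exceeded.

\begin{remark}\label{scaling}
No vector is halved more than $J$ times. By Step~1, all candidates are therefore
integral in (Z) and even in (W). In (W), the least singular value of the
unscaled matrix is at least $1/U$. Hence $\lambda I\preceq G$ in all three
settings. Since $\rho(c)\ge1/n$, the exponents in the lists are $\bigoh(J^2)$.
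Since $\delta_h/\delta_{h+1}\in\{1,2\}$, the update~(\ref{update}) preserves the
form of $r_h$ required in Step~4.
\end{remark}

\section{Proof of accuracy}\label{proofs}

This section establishes~(\ref{goal}).
We begin by showing that the lists stay small and that the last one
is a good preconditioner.

\begin{lemma}\label{lists}
Suppose that the constant $\gamma$ is large enough.

Then, with high probability, every list formed in Step~2 has
$\bigoh(m\Lambda^2)$ members, and
\begin{equation}\label{precond}
\tfrac12\,G\preceq M\preceq5\,G.
\end{equation}
\end{lemma}

\begin{proof}
Summing over the candidates of round $j$, put
\[
H_j=\lambda I+\sum_ccc^\T=\tfrac34\lambda I+\tfrac14M_{j-1}+G_{T_j}.
\]
We show by induction on $j$ that the $j$th list has the stated length and that
\begin{equation}\label{level}
\tfrac12H_j\preceq M_j\preceq\tfrac32H_j.
\end{equation}
Condition on the earlier rounds. With high probability, (\ref{gaugebound}) holds
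for all $n$ columns and all halved members of the old list.
Condition also on a function $\tilde\sigma$ for which it does.

Fix $T_j$. Each candidate satisfies $cc^\T\preceq H_j$, and
$M_{j-1}\preceq4H_j$. Hence
$\tau_{H_j}(c)\le4\sigma_{M_{j-1}}(c)\le4\tilde\sigma(c)$.
The mean of $M_j$ is $H_j$. Restrict to the range of $H_j$ and multiply on both
sides by $H_j^{-1/2}$. A candidate with $\rho(c)<1$ then contributes a summand of
norm at most $\tau_{H_j}(c)/\rho(c)\le4/(\gamma\Lambda)$.
The other summands are deterministic, and can be split into pieces that small.
Now (F1) gives~(\ref{level}) with high probability.

To bound the length, let $T_j$ be random again.
Possible members enter the new list independently, and
$\rho(c)=\bigoh(\Lambda)\,(\sigma_{M_{j-1}}(c)+1/n)$.
The old list has at most $nJ$ members, and their values of $\sigma_{M_{j-1}}$
sum to at most $m$. On average they supply $\bigoh(\Lambda(m+J))$ new members.
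The columns of $A$ supply on average
\[
\bigoh(\Lambda)\,\pi_j\Bigl(1+\sum_i\sigma_{M_{j-1}}(a_i)\Bigr).
\]
For $j=1$ this is $\bigoh(\Lambda)$, as $\pi_1n\le2$.
For $j>1$, the induction gives $M_{j-1}\succeq\frac12G_{T_{j-1}}$.
On the high-probability event of Lemma~\ref{uniform} for $T_{j-1}$, the average
is then $\bigoh(m\Lambda^2)$, because $\pi_j=2\pi_{j-1}$.
These constants do not depend on $j$, and the scalar Chernoff bound completes
the induction.

As $T_J$ contains every index, (\ref{level}) gives $M\succeq\frac12G$.
Finally, $M_0\preceq G$ by Remark~\ref{scaling}, and $M_{j-1}\preceq5G$ implies
$M_j\preceq\frac32(\frac34+\frac54+1)\,G\preceq5G$.
\end{proof}

The next lemma shows that the refinement converges, and that working
modulo $q$ loses nothing.

\begin{lemma}\label{refine}
Suppose that~(\ref{precond}) holds, and that the uses of
Lemma~\ref{realsolver} or~\ref{bitsolver} after Step~2 succeed.

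Then, the output satisfies~(\ref{goal}). Moreover, in (Z) and (W),
every $w_h$ is short and every $\zeta_h$ is long.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the range of $A^\T$, and put $P=\frac12A^\T M^{-1}A$.
By~(\ref{precond}), the eigenvalues of $P$ on $\mathcal R$ lie in
$[\frac1{10},1]$. Thus
\begin{equation}\label{contraction}
\|Pe\|\le\|e\|,\qquad\|e-Pe\|\le0.9\,\|e\|\qquad(e\in\mathcal R).
\end{equation}
In (R), (\ref{realiter}) gives $p-A^\T y_{h+1}=(I-P)(p-A^\T y_h)$,
and $0.9^K\le\epsilon$.

Consider (Z) and (W). Since $\|p\|^2=b^\T G^{-1}b$,
(\ref{precond}) and the choice of $\delta_0$ give
\begin{equation}\label{initial}
\delta_0Q\le\|p\|\le7\,\delta_0Q.
\end{equation}
Put $\phi=2^{-1/8}>0.91$, so that
$\delta_0\phi^h\le\delta_h\le2\delta_0\phi^h$,
and put $e_h=p-\sum_{i<h}\delta_iu_i$.
By~(\ref{update}), $r_h=Ae_h/\delta_h$. We prove by induction that
\begin{equation}\label{invariant}
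e_h\in\mathcal R,\qquad\|e_h\|\le200\,\delta_0Q\,\phi^h.
\end{equation}
The case $h=0$ follows from~(\ref{initial}).
Assume~(\ref{invariant}) for some $h$.
As $\sqrt m\,\|A\|\le Q$, (\ref{rounding}) gives
\[
\delta_hA^\T v_h=Pe_h+z,\qquad z\in\mathcal R,\qquad\|z\|\le\delta_hQ.
\]
Hence $\|A^\T v_h\|\le201\,Q<q/2$.
The integer vectors $A^\T v_h$ and $u_h$ are congruent modulo $q$, so they are
equal, however large $v_h$ may be. Therefore $e_{h+1}=e_h-Pe_h-z$ lies in
$\mathcal R$, and~(\ref{contraction}) gives
\[
\|e_{h+1}\|\le(180+2)\,\delta_0Q\,\phi^h\le200\,\delta_0Q\,\phi^{h+1}.
\]
This proves~(\ref{invariant}). Together with~(\ref{initial}), it yields
$\|x-p\|=\|e_K\|\le200\cdot2^{-L-8}\,\|p\|\le\epsilon\,\|p\|$.

At each stage, (\ref{invariant}) also gives
$\|w_h\|\le\|r_h\|+\|b\|\le200\,Q\,\|A\|+\|b\|$, so $w_h$ is short.
The number $b^\T M^{-1}b$ is a ratio of long integers, so
$|\log_2\delta_0|=\softoh(m)$. Each $\zeta_h$ is either zero or a power of 2 in
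$[1/\delta_0,1)$, and is therefore long.
\end{proof}

These two lemmas involve $\nu^{\bigoh(1)}$ events of high probability.
A union bound gives the guarantee of accuracy.

\begin{theorem}\label{accuracy}
Suppose that $A_{m\times n}$ has rank $m<n$, that $0<\epsilon<1$,
and that $\beta\ge2$.

Then, in each of the three settings, the algorithm of Section~\ref{algorithm},
run without its limit on operations, achieves~(\ref{goal})
with probability at least $1-\frac1{2\beta}$.
\end{theorem}

\section{Computational costs}\label{costs}

In this section, we count the resources used by the five steps, on the events
of Section~\ref{proofs}. A \emph{solve} is one use of Lemma~\ref{realsolver}
or~\ref{bitsolver}. In (Z) and (W), an arithmetic operation on short numbers
costs $\softoh(1)$ bit operations.

\begin{enumerate}
\item The scaling adds one shift to each read.
\item There are $\bigoh(\Lambda^2)$ solves. Drawing the sets $T_j$ takes
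$\bigoh(nJ)$ operations, and scanning the old lists takes $\softoh(ms)$.
The sum $\sum_j\sum_{i\in T_j}(1+\nnz(a_i))$ has mean at most $2N$ and
independent terms at most $s+1$. It is thus $\bigoh(N+s\Lambda)$ with high
probability, and scanning these columns takes $\bigoh(N\Lambda+s\Lambda^2)$
operations. We hold two lists and $\bigoh(\Lambda)$ vectors of length $m$.
\item There are one solve, $\bigoh(N)$ short operations,
and $\softoh(m)$ further bit operations.
\item Each of the $K=\bigoh(L)$ iterations takes two solves, $\bigoh(N)$ short
operations, and $\softoh(m)$ further bit operations. Each leaves behind one
short vector of length $m$.
\item Recomputing the $u_h$ takes $\bigoh(NL)$ short operations.
Each entry of~(\ref{output}) is summed in $\softoh(L)$ bit operations,
starting with the least significant term.
\end{enumerate}

In (R), an iteration of~(\ref{realiter}) takes one solve and $\bigoh(N)$
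operations, and only the latest iterate is kept.
Adding up these costs and using Theorem~\ref{accuracy},
we arrive at the main result.

\begin{theorem}\label{main}
Suppose that $A_{m\times n}$ has rank $m<n$ and at most $s$ nonzero entries in
each column, and that $p_{n\times1}$ is the minimal-norm solution of $A\,p=b$.
Suppose further that $0<\epsilon<1$ and $\beta\ge2$.

Then, with probability at least $1-\frac1\beta$, the algorithm emits a vector
$x_{n\times1}$ with $\|x-p\|\le\epsilon\,\|p\|$. It uses at most the following.
\begin{itemize}
\item In (Z): $\softoh((N+m^3s)L)$ bit operations and $\softoh(mL)$ bits of
workspace, regardless of the condition number of $A$.
\item In (W): $\softoh((N+m^2s)L)$ bit operations and $\softoh(mL)$ bits of
workspace.
\item In (R), for any chosen integer $1\le k\le m$: a workspace of
$\bigoh(mk+m\log^2(n\beta))$ numbers, and
\[
\bigoh\bigl(N\log(n\beta/\epsilon)\bigr)
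+\softoh\bigl(L\,\min\{m^2s,\ m^3k^{\omega-3}\}\bigr)
\]
arithmetic operations.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\omega<\omega'\le3$. In (R), the choice
$k=\lceil m^{(3-\omega')/(3-\omega)}\rceil$ gives
$\softoh((N+m^{\omega'})L)$ operations and a workspace of
$\softoh(m^{2-(\omega'-\omega)/(3-\omega)})$ numbers.
\end{remark}

\section{A lower bound on the workspace}\label{optimality}

This section shows that input-sparsity time requires a workspace of order $m$,
even for very well-conditioned matrices. We use the counting method of Borodin
and Cook~\cite{borodin-cook}, which Abrahamson~\cite{abrahamson} applied to
matrix-vector products. Here the workspace includes the whole state of the
machine, and random bits are supplied on demand.

\begin{theorem}\label{lower}
Suppose that $m$, $n$, and $w$ are integers with $m\ge10$, $n\ge4m$, and
$1\le w\le m/4$. Suppose further that a randomized algorithm has $w\log_2n$ bits
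of workspace and makes at most $R$ reads of its input. Suppose in addition that
it achieves~(\ref{goal}) for $\epsilon=n^{-19}$ with probability at least
$\frac12$, whenever $A_{m\times n}$ and $b$ have integer entries of magnitude at
most $n^6$ and $A$ has condition number at most 2.

Then, $R=\Omega(mn^2/w)$.
\end{theorem}

\begin{proof}
Put $d=m-1$, $t=\lfloor(n-m)/2\rfloor\ge n/4$, and $B=n^6$.
Choose a prime $\ell$ with $n<\ell\le2n$. As $d+t\le\ell$, there is a Cauchy
matrix $\Gamma_{d\times t}$ modulo $\ell$, and all of its square submatrices are
invertible modulo $\ell$. We take its entries in $\{1,\dots,\ell\}$.
Let $Z_{d\times t}$ have independent entries uniform in $\{1,\dots,\ell\}$,
and let $\mathbf 1$ be the vector of $t$ ones. Define
\[
A=\left(\ B\,I_{m\times m}\ \middle|\
\begin{matrix}\mathbf 1^\T\\ Z\end{matrix}\ \middle|\
\begin{matrix}0\\ \Gamma\end{matrix}\ \right),
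\qquad b=(1,0,\dots,0)^\T,
\]
appending a zero column if $n-m$ is odd.
The pattern of nonzero entries does not depend on $Z$.

We have $G=B^2I+E$, where $E\succeq0$ and $\|E\|\le mn\ell^2\le n^4$.
So the condition number of $A$ is at most 2, and $\|p\|\le1/B$. Moreover,
\[
G^{-1}b=B^{-2}b-B^{-4}Eb+B^{-4}E^2G^{-1}b,\qquad
Eb=\begin{pmatrix}t\\ Z\mathbf 1\end{pmatrix}.
\]
As $\|\Gamma\|\le n^2$, the third block of $p=A^\T G^{-1}b$ differs from
$-B^{-4}\,\Gamma^\T Z\mathbf 1$ by at most $n^{10}B^{-6}=n^{-2}B^{-4}$ in norm.
Also $\epsilon\|p\|\le n^{-1}B^{-4}$.
Call an emitted entry $x_i$ of the third block \emph{correct} if rounding
$-B^4x_i$ gives the corresponding entry of $\Gamma^\T Z\mathbf 1$.
If~(\ref{goal}) holds, then all $t$ of these entries are correct.

Put $k=w+2\le d/2$ and $h=\lfloor dt/2\rfloor$.
Divide a run into at most $R/h+1$ phases of at most $h$ reads each.
Suppose, for a contradiction, that $R/h+1\le t/k$.
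In a successful run, some phase then emits at least $k$ entries of the third
block, all correct. Give each phase its own sequence of random bits.
By averaging, fix these sequences so that the run succeeds for at least half of
the matrices $Z$.

Fix a phase and one of the at most $n^w$ states in which it might start.
The phase is now a decision tree of depth at most $h$ in the entries of $Z$.
Condition on one of its paths; this determines what is emitted.
At most $d/2$ rows of $Z$ have been read completely.
The sums of the other rows, of which there are at least $k$, are independent
and uniform modulo $\ell$. By the Cauchy property, any $k$ entries of
$\Gamma^\T Z\mathbf 1$ are jointly uniform modulo $\ell$.
So the probability that the tree emits $k$ distinct entries of the third block,
and that the first $k$ are correct, is at most $\ell^{-k}$.

There are at most $n$ phases. Summing over phases and states bounds the
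probability of success by $n\cdot n^w\,\ell^{-w-2}<1/n$, a contradiction.
Hence $R>h\,(t/k-1)\ge ht/(2k)=\Omega(mn^2/w)$.
\end{proof}

\begin{remark}
On these inputs, an algorithm that makes fewer than $dt$ reads leaves some row
sum undetermined, and succeeds with probability at most $1/\ell$.
So $\Omega(mn)$ reads are needed with any workspace.
Theorem~\ref{main}, in setting (W), solves them in $\softoh(mn+m^3)$ bit
operations with $\softoh(m)$ bits. For $n\ge m^2$, its time is thus optimal, and
its workspace is optimal for that time, both up to powers of $\log n$.
\end{remark}

\section{Conclusion}\label{conclusions}

A minimal-norm solution can be computed in input-sparsity time, up to an
additive polynomial in $m$, with a workspace of polylogarithmically many vectors
of length $m$ at the precision of the output. Ill-conditioning affects neither
the workspace nor the leading term of the cost, and a substantially smaller
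workspace forces time quadratic in $n$.

Several questions remain. We do not know whether the logarithmic factors in the
workspace can be removed, whether the term $m^2s$ is attainable in bit operations
for every condition number, or whether the tradeoff in $k$ survives in finite
precision. Our results are theoretical: we have not tuned the constants or run
numerical experiments.

\begin{thebibliography}{99}\small

\bibitem{abrahamson} K.~Abrahamson, \emph{Time-space tradeoffs for algebraic
problems on general sequential machines}, J. Comput. System Sci., 43 (1991).

\bibitem{agarwal} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli,
and A.~Sidford, \emph{Leverage score sampling for faster accelerated regression
and ERM}, in Proc. ALT, 2020.

\bibitem{borodin-cook} A.~Borodin and S.~Cook, \emph{A time-space tradeoff for
sorting on a general sequential model of computation}, SIAM J. Comput., 11
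(1982).

\bibitem{cddr} S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson,
\emph{Optimal embedding dimension for sparse subspace embeddings},
in Proc. STOC, 2024.

\bibitem{clarkson-woodruff} K.~L. Clarkson and D.~P. Woodruff, \emph{Low rank
approximation and regression in input sparsity time}, in Proc. STOC, 2013.

\bibitem{clmmps} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and
A.~Sidford, \emph{Uniform sampling for matrix approximation},
in Proc. ITCS, 2015.

\bibitem{dixon} J.~D. Dixon, \emph{Exact solution of linear equations using
$p$-adic expansions}, Numer. Math., 40 (1982).

\bibitem{vzgg} J.~von~zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra},
3rd ed., Cambridge University Press, 2013.

\bibitem{gpv} M.~Ghadiri, R.~Peng, and S.~S. Vempala, \emph{The bit complexity
of efficient continuous optimization}, arXiv:2304.02124, 2023.

\bibitem{heidary} D.~Heidary, \emph{SparseStack is an optimal oblivious subspace
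embedding}, arXiv:2609.02978, 2026.

\bibitem{imh} O.~H. Ibarra, S.~Moran, and R.~Hui, \emph{A generalization of the
fast LUP matrix decomposition algorithm and applications}, J. Algorithms, 3
(1982).

\bibitem{kaltofen-pan} E.~Kaltofen and V.~Pan, \emph{Processor efficient
parallel solution of linear systems over an abstract field},
in Proc. SPAA, 1991.

\bibitem{kelner} J.~A. Kelner, \emph{Solving linear systems in
$\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations},
arXiv:2609.38101, 2026.

\bibitem{lny} Y.~Liu, H.-A. Nguyen, and J.~Yang, \emph{Numerical linear algebra
in linear space}, arXiv:2507.02433, 2025.

\bibitem{lsrn} X.~Meng, M.~A. Saunders, and M.~W. Mahoney, \emph{LSRN: A parallel
iterative solver for strongly over- or underdetermined systems},
SIAM J. Sci. Comput., 36 (2014).

\bibitem{montgomery-silverman} P.~L. Montgomery and R.~D. Silverman,
\emph{An FFT extension to the $P-1$ factoring algorithm}, Math. Comp., 54 (1990).

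\bibitem{oleary} D.~P. O'Leary, \emph{The block conjugate gradient algorithm and
related methods}, Linear Algebra Appl., 29 (1980).

\bibitem{rahimi-recht} A.~Rahimi and B.~Recht, \emph{Random features for
large-scale kernel machines}, in Proc. NIPS, 2007.

\bibitem{rokhlin-tygert} V.~Rokhlin and M.~Tygert, \emph{A fast randomized
algorithm for overdetermined linear least-squares regression},
Proc. Natl. Acad. Sci. USA, 105 (2008).

\bibitem{spielman-srivastava} D.~A. Spielman and N.~Srivastava, \emph{Graph
sparsification by effective resistances}, SIAM J. Comput., 40 (2011).

\bibitem{tropp-srht} J.~A. Tropp, \emph{Improved analysis of the subsampled
randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011).

\bibitem{tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math., 12 (2012).

\bibitem{tygert} M.~Tygert, \emph{A fast algorithm for computing minimal-norm
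solutions to underdetermined systems of linear equations},
arXiv:0905.4745, 2009.

\bibitem{wan} Z.~Wan, \emph{An algorithm to solve integer linear systems exactly
using numerical methods}, J. Symbolic Comput., 41 (2006).

\bibitem{wiedemann} D.~H. Wiedemann, \emph{Solving sparse linear equations over
finite fields}, IEEE Trans. Inform. Theory, 32 (1986).

\bibitem{yang} Y.~Yang, \emph{Subspace embeddings with the rerandomized SRHT},
arXiv:2609.13946, 2026.

\end{thebibliography}

\end{document}
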